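# Reflection Distances and Optimal Input Placement in One-Dimensional Lattice Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to control a lattice grows at least exponentially with the distance from the drivers to the furthest target, and this has motivated placement rules that minimize that distance. Here we ask which geometric quantity also bounds the energy from above. We answer this for the steady state Gramian of the stable, uniformly weighted, one-dimensional nearest neighbor lattice. First, for arbitrary finite, output controllable sets of drivers and targets, we bound every eigenvalue of the output Gramian on both sides in terms of integers obtained by reflecting the targets about the drivers. Second, when all nodes of a ring or path are targets, we show that every controllable placement has the same Gramian spectrum, up to polynomial factors, as an explicit collection of disjoint paths driven from one end. This gives the exact energy exponent of every such placement, and a placement with the best exponent. On a large ring, three nearly evenly spaced drivers have the worst possible exponent, if they control the ring at all. With four drivers, moving one driver by one node can double the exponent.

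**Key words:** Networks; Linear optimal control; Lattices; Controllability Gramian; Controllability indices.

## 1 Introduction

The choice of driver nodes in a network is often guided by graph distance. Chen et al. [3] related the control energy to the length of a longest control chain. Klickstein and Sorrentino [6] obtained an analytical version of this relation for the one-dimensional nearest neighbor lattice with one driver. They showed that the energy is at least exponential in the distance to the furthest target, and suggested placing drivers so as to minimize that distance. Distance based selection methods were later developed in [1,8], and evenly spread drivers are known to perform well on directed paths [4].

A lower bound does not tell us whether a placement with small distances is good. The two-target analysis in [7] already shows that the Gramian is singular when both targets are equidistant from a single driver. With several drivers, controllability of paths and cycles is decided by arithmetic conditions [11], which do not estimate the energy. The spectral bounds of [10,12] do estimate it, but they do not depend on the positions of the drivers. The largest controllability index governs the energy of a fixed system as the horizon tends to zero [13,14], with constants that depend on the system. We are not aware of an earlier estimate that is two-sided, holds for every placement, and is uniform in the size of the lattice.

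Our first contribution is such an estimate for the stable one-dimensional lattice with uniform weights and infinite horizon. We introduce the *reflection distances* of a set of drivers and targets. Under output controllability, they determine the logarithm of every Gramian eigenvalue up to a constant factor and an additive term logarithmic in the number of targets.

Our second contribution removes the constant factor when the target is a whole ring, a whole path, or a lattice segment that contains all the drivers and has one at each end. Up to polynomial factors, the spectrum is then that of independent control chains, one per driver. The lengths of these chains are set by reflections and can differ greatly from shortest path lengths.

Together, these results show that the smallest achievable distance predicts the scale of the optimal exponent, while the placements that achieve it can be exponentially worse than optimal.

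Section 2 defines the reflection distances. Section 3 derives the eigenvalue estimates and the control metrics. Section 4 treats input placement, and section 5 discusses the scope of the results.

## 2 Preliminaries

We first write the output Gramian in terms of sums over mirror image nodes, and then use these sums to define the reflection distances.

### 2.1 Lattice Graphs and Linear Dynamics

We consider the infinite lattice $\mathbb Z$, the ring with $n\ge3$ nodes, and the path with nodes $1,\dots,n$. Let $S$ be the adjacency matrix. Let $\mathcal D$ be a set of $k$ driver nodes and $\mathcal T$ a set of $n$ target nodes. On the ring and the path, every node is a target.

As in [6], each edge has weight $s>0$ and each self-loop has weight $p<-2s$. Rescaling time multiplies the Gramian by a constant, so we set $\sigma=|p|/s>2$ and write

$$\dot x=Ax+Bu,\qquad A=S-\sigma I, \tag{1}$$

where $B$ has the unit vectors $e_a$, $a\in\mathcal D$, as columns.

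The output Gramian $\bar W$ is the principal submatrix on $\mathcal T$ of $\int_0^\infty e^{A\tau}BB^Te^{A\tau}d\tau$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and the system is output controllable when $\lambda_1>0$. The control metrics are $\operatorname{Tr}\bar W^{-1}$, which is proportional to the average minimum energy, and $-\log\det\bar W$. Both are $+\infty$ when $\lambda_1=0$.

Throughout, $K\ge1$ is a constant that may change from line to line. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ depend only on $\sigma$. We write $X\approx Y$ if each of $X,Y$ is at most $Kn^K$ times the other.

We extend each $c\in\mathbb R^{\mathcal T}$ to a sequence on $\mathbb Z$. The extension is by zero on the infinite lattice, periodic on the ring, and odd about $0$ and $n+1$ on the path. In all three cases $(Sc)_j=c_{j-1}+c_{j+1}$. For $a\in\mathcal D$, define the linear forms

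$$y_{a,0}(c)=c_a,\qquad y_{a,t}(c)=c_{a+t}+c_{a-t}\quad(t\ge1). \tag{2}$$

Then $y_{a,t}(c)=(C_t(S)c)_a$, where $C_t$ is the monic Chebyshev polynomial given by $C_0=1$ and $C_t(w+w^{-1})=w^t+w^{-t}$ for $t\ge1$.

From now on $z=w+w^{-1}$ with $0<|w|<1$. On $\mathbb Z$, the operator $(z-S)^{-1}$ is convolution with $w^{|j|+1}/(1-w^2)$. Hence the vector $R[c]=B^T(z-S)^{-1}c$ has entries

$$R_a[c]=\frac{w}{1-w^2}\sum_{t\ge0}y_{a,t}(c)\,w^t. \tag{3}$$

This is the Laplace transform of $B^Te^{A\tau}c$ at $z-\sigma$, so Plancherel's theorem gives

$$c^T\bar Wc=\frac1{2\pi}\int_{\operatorname{Re}z=\sigma}\|R[c]\|^2\,|dz|. \tag{4}$$

Let $\kappa=\operatorname{arccosh}(\sigma/2)$. Since $|z|\le|w|+|w|^{-1}$, on the line of integration we have $|w|\le e^{-\kappa}$ and $|w|\le2/|z|$. The decay rate $\tilde z$ found in [6] equals $e^{-2\kappa}$.

### 2.2 Reflection Distances

**Definition 1 (Reflection Distances).** List the forms $y_{a,t}$ by increasing $t$, breaking ties by a fixed order of the drivers. *Retain* a form if it is not a linear combination, on $\mathbb R^{\mathcal T}$, of earlier forms. If $n$ forms are retained, their values of $t$, sorted as $\rho_1\ge\dots\ge\rho_n$, are the reflection distances.

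By Eqs. (3) and (4), $c^T\bar Wc=0$ exactly when every form vanishes at $c$. Thus $n$ forms are retained exactly when the system is output controllable. The reflection distances do not depend on $\sigma$.

Let $\mathcal H_r$ be the space of $c\in\mathbb R^{\mathcal T}$ such that $y_{a,t}(c)=0$ for all $a\in\mathcal D$ and $t<r$. These are the vectors that are odd about every driver at distances less than $r$. Counting dimensions,

$$\rho_j\ge r\iff\dim\mathcal H_r\ge j. \tag{5}$$

Let $\ell$ be the largest distance from a target to its nearest driver. The unit vector at that target lies in $\mathcal H_\ell$, so $\rho_1\ge\ell$.

Each form involves at most two nodes. Because of this, linear independence of the forms implies a uniform estimate. The proof uses a level set argument familiar from spectral graph theory [15].

**Lemma 2.** *Suppose the system is output controllable. Then every $c\in\mathbb R^{\mathcal T}$ satisfies*

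$$\|c\|_\infty\le\sum_{y\ \mathrm{retained}}|y(c)|.$$

**Proof.** For $\tau>0$, let $\phi_\tau(u)=\operatorname{sgn}u$ if $|u|>\tau$, and $\phi_\tau(u)=0$ otherwise. This function is odd, so applying it entrywise commutes with the extension to $\mathbb Z$.

It is also nondecreasing, so $\phi_\tau(u)+\phi_\tau(v)=\phi_\tau(u)-\phi_\tau(-v)$ does not change sign as $\tau$ varies. The integral of this expression over $\tau>0$ is $u+v$. Hence every form satisfies

$$|y(c)|=\int_0^\infty|y(\phi_\tau(c))|\,d\tau.$$

For $\tau<\|c\|_\infty$, the vector $\phi_\tau(c)$ is a nonzero integer vector, so some retained form takes a nonzero integer value on it. Summing over the retained forms and integrating proves the claim. ∎

## 3 Nearest Neighbor Lattice

We begin with arbitrary finite sets of drivers and targets. Let

$$\Gamma_0=\sqrt{\frac{\sigma+1}{\sigma-1}}\,\operatorname{arccosh}\sigma .$$

**Theorem 3 (Arbitrary Targets).** *Fix $\Gamma>\Gamma_0$. There is a constant $K$, depending only on $\sigma$ and $\Gamma$, such that every output controllable pair of finite sets $\mathcal D,\mathcal T\subset\mathbb Z$ satisfies*

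$$K^{-1}e^{2\kappa\rho_j}\le\frac1{\lambda_j}\le Kn^Ke^{2\Gamma\rho_j},\qquad j=1,\dots,n. \tag{6}$$

**Proof.** For $c\in\mathcal H_{\rho_j}$ and $\operatorname{Re}z=\sigma$, Eq. (3) gives

$$|R_a[c]|\le K|w|\sum_{|i-a|\ge\rho_j}e^{-\kappa|i-a|}|c_i|.$$

By Young's convolution inequality, $\|R[c]\|\le K|w|e^{-\kappa\rho_j}\|c\|$. Eq. (4) then gives $c^T\bar Wc\le Ke^{-2\kappa\rho_j}\|c\|^2$ on a space of dimension at least $j$. The Courant–Fischer theorem yields the first inequality.

For the second, let $c$ be a unit vector in the $(n-j+1)$-dimensional space on which the last $j-1$ retained forms vanish. Put $\varepsilon^2=c^T\bar Wc$. By Lemma 2, there are $a$ and $t\le\rho_j$ with $|y_{a,t}(c)|\ge n^{-3/2}$. This value of the form is the coefficient of $w^t$ in

$$F(w)=\sum_ic_iw^{|i-a|}=(w^{-1}-w)R_a[c].$$

We have $|F|\le\sqrt n$ on the unit disc. For $\operatorname{Re}z>\sigma$, the Cauchy–Schwarz inequality applied to the Laplace transform gives $|R_a[c]|\le\varepsilon/\sqrt{2(\operatorname{Re}z-\sigma)}$.

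Let $r_0=e^{-\operatorname{arccosh}\sigma}$ and $\psi(w)=(w-r_0)/(1-r_0w)$. The set $|\psi|<r_0$ is the open disc with diameter $[0,1/\sigma]$. On it $\operatorname{Re}w^{-1}>\sigma$ and $\operatorname{Re}w>0$, so $\operatorname{Re}z>\sigma$. For fixed $r<r_0$, it follows that $|F|\le K\varepsilon$ on $|\psi|\le r$.

For $\eta>0$, the circle $|w|=e^{-\eta}$ lies in the set

$$|\psi|\le e^{-\beta}:=\frac{e^{-\eta}+r_0}{1+r_0e^{-\eta}}.$$

Put $\theta=\beta/\log(1/r)\in(0,1)$. Cauchy's coefficient estimate and the three circles theorem, applied in the variable $\psi$, give

$$n^{-3/2}\le e^{\eta\rho_j}\sqrt n\,(K\varepsilon)^\theta .$$

Thus $\varepsilon^{-1}\le Kn^{2/\theta}e^{\eta\rho_j/\theta}$. As $\eta\to0$,

$$\frac\eta\beta\to\frac{1+r_0}{1-r_0}=\sqrt{\frac{\sigma+1}{\sigma-1}}.$$

We may therefore fix $\eta$ and $r$ so that $\eta/\theta\le\Gamma$. The Courant–Fischer theorem completes the proof. ∎

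Thus $\rho_1$ governs $\operatorname{Tr}\bar W^{-1}$, and $\sum_j\rho_j$ governs $\det\bar W$. The ratio $\Gamma_0/\kappa$ of the two rates tends to one as $\sigma\to\infty$.

### 3.1 Rings, Paths and Segments

**Definition 4 (Closed Problems and Chain Lengths).** A problem with $n\ge2$ targets is *closed* if it is posed on a ring, on a path, or on the infinite lattice with $\{1,n\}\subset\mathcal D\subset\mathcal T=\{1,\dots,n\}$. We call the last case a *segment*. The *chain length* $\mu_a$ of driver $a$ is the number of retained forms $y_{a,t}$.

Let $W_m$ be the Gramian of the path with $m$ nodes and a single driver at node $1$.

**Theorem 5 (Decoupling).** *Every output controllable closed problem satisfies $\sum_a\mu_a=n$, $\max_a\mu_a=\rho_1+1$, and*

$$\lambda_j(\bar W)\approx\lambda_j\Big(\bigoplus_{a\in\mathcal D}W_{\mu_a}\Big),\qquad j=1,\dots,n.$$

*The constants do not depend on the number or the positions of the drivers.*

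On a ring or path, the $\mu_a$ are the controllability indices, and the algebra below is the classical construction of a canonical form [5,9]. The new point is that, by Lemma 2, this construction is polynomially well conditioned in the Chebyshev basis.

**Proof.** We first treat any controllable disjoint union of rings and paths in which all $n$ nodes are targets. Section 2 applies unchanged when each component is extended to $\mathbb Z$ separately.

*Step 1: a bounded dual basis.* Suppose $y_{a,t}$ is a combination of earlier forms. Replacing $c$ by $Sc$ in this relation shows that $y_{a,t+1}$ is also a combination of earlier forms. So the retained forms are exactly the $y_{a,t}$ with $t<\mu_a$, which proves the two identities. The forms $y_{a,0}$ are independent, so $\mu_a\ge1$.

By Lemma 2, the basis dual to the retained forms consists of vectors whose entries have modulus at most one. Let $v_a$ be the vector dual to $y_{a,\mu_a-1}$. Every form with $t<\mu_a-1$ is a combination of retained forms with $t<\mu_a-1$, so $v_a\in\mathcal H_{\mu_a-1}$.

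The first discarded form of driver $a$ has an expansion

$$y_{a,\mu_a}=\sum_{b\in\mathcal D}\ \sum_{t<\mu_b,\ t\le\mu_a}\alpha^a_{b,t}\,y_{b,t}. \tag{7}$$

Evaluating on the dual basis gives $|\alpha^a_{b,t}|\le2$.

*Step 2: a matrix fraction.* Define a $k\times k$ polynomial matrix by

$$D_{ab}(z)=\delta_{ab}C_{\mu_a}(z)-\sum_t\alpha^a_{b,t}C_t(z).$$

Eq. (7) says that $\sum_b(D_{ab}(S)c)_b=0$ for every real or complex $c$. Applying this to $(z-S)^{-1}c$, we obtain

$$P_a[c]:=\sum_bD_{ab}(z)R_b[c]=\sum_b\left(\frac{D_{ab}(z)-D_{ab}(S)}{z-S}\,c\right)_b. \tag{8}$$

Row $a$ of $D$ has degree at most $\mu_a$. Hence $P_a[c]$ is a polynomial in $z$ of degree less than $\mu_a$.

In column $b$, the diagonal entry is monic of degree $\mu_b$ and the other entries have smaller degree. For $d\in\mathcal D$, the number $(S^tv_d)_b$ is zero when $t<\mu_b-1$ and is $\delta_{bd}$ when $t=\mu_b-1$. Eq. (8) therefore gives $P_a[v_d]=\delta_{ad}$. In other words, $D(z)^{-1}$ has columns $R[v_d]$.

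Let $\tilde D=\operatorname{diag}(w^{\mu_a})D(z)$. Since $|w^{\mu_a}C_t(z)|\le2$ for $t\le\mu_a$, each absolute row sum of $\tilde D$ is at most $2+4n$.

The entries of $\tilde D^{-1}$ are $w^{-\mu_d}R_b[v_d]$. Since $v_d\in\mathcal H_{\mu_d-1}$ and $\|v_d\|_\infty\le1$, Eq. (3) bounds them by $2(1-|w|)^{-2}$. Consequently,

$$\|R[c]\|^2\approx\sum_a|w^{\mu_a}P_a[c]|^2 \tag{9}$$

uniformly on the line $\operatorname{Re}z=\sigma$ and on the circle $|w|=1-1/(2n)$.

*Step 3: comparison of spectra.* On this circle,

$$|z-2\cos\theta|=\frac{|w-e^{i\theta}|\,|w-e^{-i\theta}|}{|w|}\ge\frac1{4n^2}$$

for all real $\theta$. The spectrum of $S$ lies in $[-2,2]$, so $\|R[c]\|\le4n^2\|c\|$.

On the same circle, $|w/(1-w^2)|\ge1/4$, and $|w|^{2t}\ge1/4$ for $t\le n$. By Eq. (3), Parseval's identity and Lemma 2, the mean of $\|R[c]\|^2$ over the circle is at least

$$\frac1{64}\sum_{y\ \mathrm{retained}}y(c)^2\ge\frac{\|c\|^2}{64n^2}.$$

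Let $\mathcal P$ be the $n$-dimensional space of real polynomial vectors $(P_a)$ with $\deg P_a<\mu_a$. Let $q_1(P)$ be the integral of $\sum_a|w^{\mu_a}P_a|^2$ over the line, and let $q_2(P)$ be its mean over the circle. Eqs. (4) and (9), together with the last two estimates, give

$$c^T\bar Wc\approx q_1(P[c]),\qquad\|c\|^2\approx q_2(P[c]).$$

The linear map $c\mapsto P[c]$ is therefore injective, and so it maps onto $\mathcal P$. By the Courant–Fischer theorem, $\lambda_j(\bar W)$ agrees up to $\approx$ with the $j$th min-max value of $q_1/q_2$.

That value depends only on $\sigma$ and the chain lengths. The disjoint union of end-driven paths with $\mu_a$ nodes has the same chain lengths. This proves the theorem for rings and paths.

*Step 4: segments.* Let $S'$ be the adjacency matrix of the path on $\mathcal T$, and let $\Pi=e_1e_1^T+e_ne_n^T$. Let $G$ be the compression to $\mathcal T$ of the lattice resolvent $(z-S)^{-1}$. Put $u=Gc$ and $u'=(z-S')^{-1}c$.

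The entries of $(z-S)^{-1}c$ at $0$ and $n+1$ are $wu_1$ and $wu_n$. Hence $G=(z-S'-w\Pi)^{-1}$, and

$$u'=u-w(z-S')^{-1}\Pi u,\qquad u=u'+wG\Pi u'.$$

On the line $\operatorname{Re}z=\sigma$, both $G$ and $(z-S')^{-1}$ have norm at most $1/(\sigma-2)$. Since $\Pi$ reads only driver entries, Eq. (4) shows that the segment and path Gramians bound each other up to constant factors.

The first identity also gives $B^Tu'=(I+O(w^2))B^Tu$, with a matrix that is analytic at $w=0$ and independent of $c$. By Eq. (3), each path form equals the corresponding segment form plus a combination of forms with smaller $t$. The same pairs $(a,t)$ are thus retained in both problems. ∎

### 3.2 Control Metrics

It remains to evaluate the metrics for a single chain. We use the Cauchy structure of single input Gramians, as in [2]. Define

$$\chi(\theta)=\operatorname{arccosh}(\sigma-\cos\theta),\qquad\gamma=\chi(\pi)=\operatorname{arccosh}(\sigma+1),\qquad\bar\gamma=\frac1\pi\int_0^\pi\chi(\theta)\,d\theta.$$

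**Lemma 6.** *For $m\ge1$,*

$$\log\operatorname{Tr}W_m^{-1}=2\gamma m+O(\log 2m),\qquad-\log\det W_m=\bar\gamma m^2+O(m).$$

**Proof.** The path has adjacency eigenvalues $z_i=2\cos\theta_i$, where $\theta_i=i\pi/(m+1)$. The first entries $\beta_i$ of its unit eigenvectors satisfy $\beta_i^2=2\sin^2\theta_i/(m+1)$.

Its characteristic polynomial $U$ satisfies $U(2\cosh x)=\sinh((m+1)x)/\sinh x$, which gives $|U'(z_i)|=\beta_i^{-2}$. In the eigenvector basis, $W_m$ has entries $\beta_i\beta_j/(2\sigma-z_i-z_j)$. Cauchy's determinant formula, applied to this matrix and its principal minors, yields

$$\det W_m=\prod_i\frac1{U(2\sigma-z_i)},\qquad\operatorname{Tr}W_m^{-1}=\sum_i\frac{\beta_i^2\,U(2\sigma-z_i)^2}{2(\sigma-z_i)}.$$

The function $\chi$ is smooth, positive and increasing on $[0,\pi]$, and $\log U(2\sigma-z_i)=m\chi(\theta_i)+O(1)$. The determinant estimate is now a Riemann sum.

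Every term of the trace is at most $Ke^{2\gamma m}$, and the term with $i=m$ is at least $K^{-1}m^{-3}e^{2\gamma m}$. ∎

Theorem 5 and Lemma 6 give both metrics for every placement.

**Corollary 7.** *Every output controllable closed problem satisfies*

$$\log\operatorname{Tr}\bar W^{-1}=2\gamma\rho_1+O(\log n), \tag{10}$$

$$-\log\det\bar W=\bar\gamma\sum_{a\in\mathcal D}\mu_a^2+O(n\log n). \tag{11}$$

For $\sigma=3$, the lower bound of [6] grows by a factor $e^{2\kappa}$, about $6.85$, per unit of distance. Eq. (10) shows that the energy of a closed problem grows by a factor $e^{2\gamma}$, about $61.98$, per unit of reflection distance.

## 4 Input Placement

### 4.1 Arbitrary Target Sets

Fix a finite set $\mathcal T\subset\mathbb Z$ and a budget $k$. Let $\ell^*$ be the smallest value of $\ell$ over placements of $k$ drivers. We call a placement *distance optimal* if it attains $\ell^*$.

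The *left edge placement* starts with $a_1=\min\mathcal T$. It then takes $a_{i+1}$ to be the smallest target greater than $a_i+2\ell^*$, as long as one exists.

**Theorem 8.** *Fix $\Gamma>\Gamma_0$. Every placement of $k$ drivers has $\operatorname{Tr}\bar W^{-1}\ge K^{-1}e^{2\kappa\ell^*}$. The left edge placement uses at most $k$ drivers, is output controllable, and has*

$$\operatorname{Tr}\bar W^{-1}\le Kn^Ke^{4\Gamma\ell^*}.$$

*Here $K$ depends only on $\sigma$ and $\Gamma$.*

**Proof.** The lower bound follows from Theorem 3 and $\rho_1\ge\ell^*$.

No node is within distance $\ell^*$ of two of the targets $a_i$, so there are at most $k$ of them. Let $c\ne0$, and let $j$ be the leftmost node of its support. Then $j=a_i+t$ for some $i$ and $0\le t\le2\ell^*$, and $y_{a_i,t}(c)=c_j\ne0$. Hence $\mathcal H_{2\ell^*+1}=\{0\}$, and Theorem 3 applies with $\rho_1\le2\ell^*$. ∎

**Remark 9.** Distance optimal placements obey no such upper bound. Take $\mathcal T=\{-1,1,m\}$ with $m\ge4$, and $k=2$, so that $\ell^*=1$. Every distance optimal placement consists of node $0$ and a node within distance one of $m$. Then $e_1-e_{-1}\in\mathcal H_{m-2}$, so the energy grows exponentially in $m$. The energy of the left edge placement $\{-1,m\}$ is bounded in $m$.

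### 4.2 Rings and Paths

**Theorem 10 (Optimal Placement).** *Consider a ring or path with nodes $1,\dots,n$, and let $2\le k\le n$. Over placements of $k$ drivers,*

$$\min\log\operatorname{Tr}\bar W^{-1}=\frac{2\gamma n}k+O(\log n),\qquad\min(-\log\det\bar W)=\frac{\bar\gamma n^2}k+O(n\log n).$$

*Let $m=\lceil n/k\rceil$. Both values are attained, up to the stated errors, by any placement that contains node $n$ and those of the nodes $1,1+m,\dots,1+(k-2)m$ that do not exceed $n$.*

**Proof.** Since $\sum_a\mu_a=n$, every controllable placement has $\max_a\mu_a\ge n/k$ and $\sum_a\mu_a^2\ge n^2/k$. Corollary 7 gives the lower bounds.

Now let $c\in\mathcal H_m$ for the stated placement. On the path, the forms of the two end drivers are triangular and force $c$ to vanish on the first $m$ and the last $m$ nodes.

On the ring, $c_0=c_1=0$. If $c$ vanishes on $[1-t,t]$ with $1\le t<m$, then $y_{n,t}$ and $y_{1,t}$ force it to vanish on $[-t,t+1]$. So the same conclusion holds.

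The driver at $1+im$ then extends the vanishing from $[1,im]$ to the next $m$ nodes. Thus $c=0$, and all $\mu_a\le m$. This gives $\sum_a\mu_a^2\le nm\le n^2/k+n$, and Corollary 7 finishes the proof. ∎

On a ring with $k$ dividing $n$, this placement arises from even spacing by moving one driver next to its neighbor.

### 4.3 Evenly Spaced Drivers

We now compute the cost of spreading the drivers evenly around a ring. Lift them to an increasing sequence $a_i$, $i\in\mathbb Z$, with $a_0=0$ and $a_{i+k}=a_i+n$. Put $g_i=a_{i+1}-a_i$ and $L=n/k$. Driver $i$ is *centered* if $g_{i-1}=g_i$. For even $k$, put $\Delta=g_1-g_2+\dots-g_k$.

**Theorem 11.** *Fix $k\ge3$ and $h\ge1$. Every controllable placement on a ring with $|g_i-L|\le h$ for all $i$ satisfies*

$$\rho_1=\vartheta L+O(1),\qquad\log\operatorname{Tr}\bar W^{-1}=\vartheta\,\frac{2\gamma n}k+O(\log n),$$

*with constants depending on $\sigma,k,h$, where*

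- *(a) $\vartheta=1$ if $k$ is even and $\Delta\ne0$;*
- *(b) $\vartheta=2$ if $k$ is even and either all even-indexed or all odd-indexed drivers are centered;*
- *(c) $\vartheta=3/2$ otherwise, and in particular for every odd $k$.*

**Proof.** Cases (a) and (b) are disjoint, because (b) implies $\Delta=0$. By Eq. (10) it suffices to estimate $\rho_1$, and we may assume that $n$ is large.

Let $f_i(x)=2a_i-x$. Since $|a_i-iL|\le kh$, this map differs from reflection about $iL$ by at most $H=2kh$. An $n$-periodic sequence belongs to $\mathcal H_r$ exactly when, for all $i$,

$$c_{f_i(x)}=-c_x\quad\text{whenever }|x-a_i|<r. \tag{12}$$

Some driver is not centered. Otherwise $\sum_i(e_{a_i+1}-e_{a_i-1})$ would be odd about every driver, contradicting controllability.

*Lower bounds.* We always have $\rho_1+1=\max_a\mu_a\ge L$, which covers (a).

In case (b), suppose the even-indexed drivers are centered, the other case being symmetric. The sequence $\sum_{i\ \mathrm{odd}}(e_{a_i+1}-e_{a_i-1})$ is nonzero and $n$-periodic, and it satisfies Eq. (12) with $r=2L-O(1)$.

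In case (c), either $k$ is odd or $\Delta=0$. In both situations $g_1+g_3+\dots+g_{2k-1}=n$. Choose an integer $x_0$ with $|x_0-L/2|\le2$, and define $x_i$ for all $i\in\mathbb Z$ by $x_i=f_i(x_{i-1})$. Then $x_{i+2k}=x_i+2n$ and $x_i=(i+\frac12)L+O(1)$.

Within distance $3L/2-O(1)$ of $a_i$, the only points of this sequence are the mirror images $x_{i-1}$ and $x_i$. Hence the $n$-periodic sequence

$$c=\sum_{i\in\mathbb Z}(-1)^i(e_{x_i}+e_{x_i-n})$$

satisfies Eq. (12) with $r=3L/2-O(1)$.

Between $a_0$ and $a_1$ it equals $e_{x_0}+(-1)^ke_{x_k-n}$, which is nonzero for even $k$. For odd $k$, the sum $x_0+x_k$ does not depend on $x_0$. Cancellation therefore occurs for at most one choice of $x_0$, and we avoid that choice.

*Upper bounds.* Put $Q=\max(kh,16h^2)$ and $m=Q+2kH$. Let $c\in\mathcal H_r$ with $r>\vartheta L+m+(k+4)H$. We show that $c=0$.

Say that $c$ has period $q$ on an interval if $c_x=c_{x+q}$ whenever both points lie in it. Eq. (12) gives the following *transport rule*. If $c$ has period $q$ on an interval within distance $\vartheta L+m$ of $iL$, then it has period $q$ on the mirror image of that interval about $iL$, shortened by $H$ at each end.

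It suffices to find a period $1\le q\le Q$ on one interval of the form

$$[\,jL-Q-kH,\ (j+1)L+Q+kH\,]. \tag{13}$$

Indeed, $k-1$ transports then give period $q$ on $[iL-Q,(i+1)L+Q]$ for $k$ consecutive values of $i$, and hence for all $i$. So $c$ is $q$-periodic on $\mathbb Z$. As $r>q$, it is then odd about every driver at all distances, and controllability forces $c=0$.

In case (a), $f_k\circ\dots\circ f_1(x)=x+n+\Delta$. For $x\in[-m,L+m]$, Eq. (12) applies at each of these $k$ reflections. Since $k$ is even, $c_{x+\Delta}=c_x$. This gives period $|\Delta|\le kh$ on an interval of the form (13).

In cases (b) and (c), let driver $i$ be non-centered. We have

$$f_{i+1}\circ f_i\circ f_{i-1}\circ f_i(x)=x+2(g_i-g_{i-1}).$$

Eq. (12) applies at all four reflections when $x$ lies in the interval $J_{i+1}$ with center $(i+1)L$ and radius $(\vartheta-1)L+m$. So $c$ has period $q_i=2|g_i-g_{i-1}|\le4h$ on $J_{i+1}$. In case (b), this interval contains one of the form (13).

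In case (c), there is a non-centered driver $j$ with $j-i$ odd and $0<j-i<2k$. For odd $k$ take $j=i+k$, and for even $k$ use the failure of (b). Transport the period $q_j$ from $J_{j+1}$ through $f_j,f_{j-2},\dots,f_{i+3}$, using no reflection if $j=i+1$. This takes fewer than $k$ steps.

Now $c$ has period $q_iq_j\le Q$ on the two intervals of radius $L/2+Q+kH$ centered at $(i+1)L$ and $(i+2)L$. Their overlap is longer than $Q$, so the period holds on their union. The union contains an interval of the form (13). ∎

**Corollary 12.** *On a ring with $n$ nodes:*

1. *Every distance optimal placement of three drivers is either uncontrollable or has $\operatorname{Tr}\bar W^{-1}\approx e^{\gamma n}$. Up to a polynomial factor, no controllable placement has a larger value. The optimum for three drivers is $\approx e^{2\gamma n/3}$.*
2. *For $n=4m+2$, the placements $\{0,m,2m+1,3m+1\}$ and $\{0,m,2m,3m+1\}$ are both controllable and distance optimal. They have $\operatorname{Tr}\bar W^{-1}\approx e^{\gamma n/2}$ and $\operatorname{Tr}\bar W^{-1}\approx e^{\gamma n}$, respectively.*

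**Proof.** On a ring, $\ell=\max_i\lfloor g_i/2\rfloor$. A distance optimal placement therefore has all $g_i\le L+2$, so Theorem 11 applies with $h=2k$.

By periodicity, each form with $t>n/2$ is a multiple of an earlier form. Hence every controllable placement has $\rho_1\le n/2$. Part 1 follows from Eq. (10) and Theorems 10 and 11.

In part 2 the gaps are $(m,m+1,m,m+1)$ and $(m,m,m+1,m+1)$. Both placements minimize the largest gap, and they fall under cases (a) and (b), respectively. A sequence that is odd about all four drivers has periods $2m$ and $2m+2$, and so has period $2$. Being odd about $0$, it vanishes. Thus both placements are controllable. ∎

## 5 Discussion and Conclusion

On the one-dimensional lattice, a driver acts identically on two nodes that are mirror images about it. Their difference must be controlled by another driver, which has mirror images of its own. The reflection distances measure how far the drivers must reach before all of these ambiguities are resolved. They bound the whole output Gramian spectrum on both sides, and for closed problems they determine it up to polynomial factors.

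This refines the proposal of [6]. A discrete location problem identifies suitable groups of targets, but putting a driver at the center of each group can be exponentially costly. Putting it at the left edge gives the guarantee of Theorem 8 and requires no Gramian computation.

Our results concern the steady state Gramian with uniform weights, and the leading terms in Corollary 7 dominate only when the chain lengths are large compared with $\log n$. For general target sets, Theorem 3 and Corollary 7 place the best upper rate in Eq. (6) between $\gamma$ and $\Gamma_0$, and we have not determined it. Lattices of higher dimension are not covered, since Lemma 2 relies on each form involving at most two nodes.
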